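# Sharp Upper Bounds for the Distance to the Nearest Unstable Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius of stability of a polynomial can be computed efficiently. We ask how large it can be relative to the norm of the polynomial. For Hurwitz polynomials of degree $n$, complex coefficients and the Euclidean norm, we determine the maximum exactly. It is asymptotic to $2n^{1/4}\beta^{-(n+1)}$, where $\beta=e^{2G/\pi}=1.7916\ldots$ and $G$ is Catalan's constant. For real coefficients and odd degree, the optimum is larger by a factor tending to $4-2\sqrt2$. In the infinity norm the real optimum is asymptotic to $\sqrt{2n}\,\beta^{-(n+1)}$ for odd $n$, and we find it exactly when $n\equiv3\pmod 4$. For even degree we obtain both real optima up to constant factors. We also determine the exponential rate for every convex stability domain other than the whole plane. The decay is exponential precisely when the domain does not contain the open unit disc.

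## 1 Introduction

Much of the work on robust stability starts from a given nominal polynomial. One either tests a family around it, as in Kharitonov's theorem [6], or determines its distance to instability, the *radius of stability*. The second problem was studied by Qiu and Davison [8], Tsypkin and Polyak [14], Desages et al. [4], and Kogan [7]. Hitz and Kaltofen [5] gave polynomial-time algorithms in the $l^2$-norm, for complex and real coefficients and for a large class of convex domains. Their algorithms find the true minimum, so the radius they report can be improved only by choosing a better polynomial. In this paper we determine how far such an improvement can go. Equivalently, we prove sharp lower bounds, valid for every input, on the accuracy with which a polynomial must be known before its stability can be certified.

The closest earlier bound we know belongs to the study of Hurwitz polynomials with integer coefficients (see Böttcher [1]). Each root $\zeta$ of a Hurwitz polynomial $f=\sum a_kz^k$ satisfies $|1-\zeta|^2\ge2|\zeta|$, so $|f(1)|\ge2^{n/2}|a_0a_n|^{1/2}$. The radius is therefore at most $2^{-n/2}\|f\|_1$. We replace the base $\sqrt2$ by the optimal one,

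$$\beta=e^{2G/\pi}=1.7916\ldots,\qquad G=\int_0^{\pi/4}\log\cot y\,dy,$$

and construct extremal polynomials. The same constant occurs in Boyd's inequality for the norms of polynomial factors [2]. A question of similar flavor, maximizing the distance to the real discriminant, was studied by Raffalli [9]. To our knowledge, the largest radius of stability has not been determined before.

Our method reads the parametric minimum of [5] as a lower bound for $f$ on the boundary of the domain, and then converts it into bounds for the coefficients. In the complex case a classical comparison theorem does the conversion. In the real case the resulting bounds are false, and we use an alternation argument to bound sums of two adjacent coefficients instead.

After fixing notation, we construct a polynomial that is equally close to instability at every frequency. We then treat complex and real coefficients in turn, followed by general domains, weights, and monic polynomials. The longer proofs are in the appendix.

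## 2 Preliminaries

We write $f=\sum_{k=0}^na_kz^k$ with $n\ge1$, and set $a_k=0$ for all other $k$. The $l^p$-norm of the coefficient vector is $\|f\|_p$, and $\|f\|=\|f\|_2$. The even and odd parts of $f$ are $f^e$ and $f^o$. The imaginary unit is $\mathbf i$, and

$$W_m(x)=1+x+\cdots+x^m.$$

Let $\mathcal D\subsetneq\mathbb C$ be non-empty, open and convex. We call $f$ *$\mathcal D$-stable* if $a_n\ne0$ and all its roots lie in $\mathcal D$. For $\mathbb K=\mathbb R$ or $\mathbb C$, the radius of stability of a $\mathcal D$-stable $f\in\mathbb K[z]$ is

$$r^{\mathbb K,p}(f)=\inf\{\|\delta\|_p:\ \delta\in\mathbb K[z],\ \deg\delta\le n,\ f+\delta\text{ is not }\mathcal D\text{-stable}\}.$$

Thus the leading coefficient may be perturbed, and a drop in degree counts as a loss of stability, as in [5, section 6.3]. Our object is

$$\rho_n^{\mathbb K,p}(\mathcal D)=\sup\left\{\frac{r^{\mathbb K,p}(f)}{\|f\|_p}:\ f\in\mathbb K[z]\text{ is }\mathcal D\text{-stable of degree }n\right\}.$$

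We omit $\mathcal D$ when it is the open left half-plane (Hurwitz stability). Real Hurwitz polynomials are taken with positive coefficients.

Along a segment in coefficient space, Hurwitz stability is first lost when $a_n$ vanishes or a root reaches the imaginary axis. The equality case of Hölder's inequality gives the cost of each event. This leads to two known formulas ([5, Theorems 1–3 and section 6.3], [14]). The first is

$$r^{\mathbb C,2}(f)=\inf_{t\in\mathbb R}\frac{|f(\mathbf it)|}{W_n(t^2)^{1/2}},\tag{1}$$

where the limit $t\to\infty$ accounts for a drop in degree. For real $f$, write $f(\mathbf it)=g(x)+\mathbf it\,h(x)$ with $x=t^2$ and $g,h\in\mathbb R[x]$. For $p\in\{2,\infty\}$, the second formula is

$$r^{\mathbb R,p}(f)=\min\left\{a_0,\ a_n,\ \inf_{x>0}\left\|\left(\frac{g(x)}{u(x)},\frac{h(x)}{v(x)}\right)\right\|_p\right\}.\tag{2}$$

Here, with $m=\lfloor n/2\rfloor$ and $m'=\lfloor(n-1)/2\rfloor$,

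$$(u,v)=\begin{cases}\bigl(W_m(x^2)^{1/2},\ W_{m'}(x^2)^{1/2}\bigr),&p=2,\\ \bigl(W_m(x),\ W_{m'}(x)\bigr),&p=\infty.\end{cases}$$

The following lemma is a half-plane form of Bernstein's comparison theorem (see [3, 10]). We include the standard proof.

**Lemma 1** *Let $f\in\mathbb C[z]$ be Hurwitz of degree $n$, and let $T=\sum_{k=0}^nT_kz^k$ satisfy $|T(\mathbf it)|\le|f(\mathbf it)|$ for all real $t$. Then $|T(z)|\le|f(z)|$ for $\Re z\ge0$, and $|T_k|\le|a_k|$ for all $k$.*

PROOF: The function $T/f$ is analytic on the closed right half-plane and at $\infty$. By the maximum principle its modulus there is at most 1. Hence $f-\lambda T$ is Hurwitz of degree $n$ for every complex $\lambda$ with $|\lambda|<1$. By the Gauss–Lucas theorem, its derivatives of orders $0,\ldots,n$ do not vanish at 0. So $a_k\ne\lambda T_k$ whenever $|\lambda|<1$. □

## 3 The Polynomial with a Constant Parametric Minimum

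We begin with a reduced problem.

**Problem 1** *Find a Hurwitz polynomial for which the quotient in (1) equals 1 for every $t$.*

This is a spectral factorization. Put

$$B_n(z)=\prod_{j=1}^n\bigl(1+e^{\mathbf i\theta_j}z\bigr)=\sum_{k=0}^nb_kz^k,\qquad\theta_j=\frac{j\pi}{n+1}-\frac\pi2,$$

and $B_0=1$. The angles are symmetric about 0 and lie in $(-\pi/2,\pi/2)$, so $B_n$ is real and Hurwitz. The numbers $-e^{2\mathbf i\theta_j}$ are the $(n+1)$-st roots of unity other than 1. Therefore

$$|B_n(\mathbf it)|^2=B_n(\mathbf it)B_n(-\mathbf it)=W_n(t^2),\tag{3}$$

as required. The $q$-binomial theorem with $q=e^{\mathbf i\pi/(n+1)}$ gives

$$b_k=\prod_{j=1}^k\frac{\sin\frac{(n+1-j)\pi}{2n+2}}{\sin\frac{j\pi}{2n+2}}=\prod_{j=1}^k\cot\frac{j\pi}{2n+2}.\tag{4}$$

In particular, $b_k=b_{n-k}$, and the coefficients increase up to the middle. The polynomial $B_n$ is a relative of the Butterworth polynomial of filter design, whose squared modulus is $1+t^{2n}$.

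**Lemma 2** *As $n\to\infty$,*

$$\|B_n\|\sim\frac{\beta^{n+1}}{2n^{1/4}}\qquad\text{and}\qquad\|(1-z)B_n\|=o(\|B_n\|).$$

PROOF: See appendix 8.1. □

## 4 The Largest Radius of Stability – Complex Coefficients

The solution of problem 1 minimizes all coefficients simultaneously.

**Theorem 1** *Every Hurwitz polynomial $f\in\mathbb C[z]$ of degree $n$ satisfies*

$$|a_k|\ge r^{\mathbb C,2}(f)\,b_k,\qquad0\le k\le n.\tag{5}$$

*Consequently,*

$$\rho_n^{\mathbb C,2}=\left(\sum_{k=0}^n\prod_{j=1}^k\cot^2\frac{j\pi}{2n+2}\right)^{-1/2}\sim2n^{1/4}\beta^{-(n+1)}.$$

*The supremum is attained exactly by the non-zero scalar multiples of $B_n$.*

PROOF: Let $r=r^{\mathbb C,2}(f)$. By (1) and (3), lemma 1 applies to $T=rB_n$. This gives (5), and so $\|f\|\ge r\|B_n\|$. Since $B_n$ has radius 1, we have $\rho_n^{\mathbb C,2}=1/\|B_n\|$. Now use (4) and lemma 2.

If $f$ attains the supremum, then (5) is an equality for all $k$. The function $\phi=rB_n/f$ then has $|\phi(0)|=1$, and $|\phi|\le1$ on the right half-plane. Suppose it is not constant, and write $\log(\phi(z)/\phi(0))=cz^j+\cdots$ with $c\ne0$. The real part is non-positive for small $z$ with $\Re z\ge0$, which forces $j=1$ and $c<0$. But $c=b_1-a_1/a_0$, so $|a_1/a_0|>b_1$, a contradiction. □

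**Example 1** *The extremal cubic is $B_3=1+(1+\sqrt2)(z+z^2)+z^3$. Every Hurwitz cubic can be made unstable by a complex perturbation of relative size at most $(8+4\sqrt2)^{-1/2}\approx0.2706$.*

Remarks:

- Suppose that $f$ is known only up to a complex error of norm $\epsilon\|f\|$. If $\epsilon>\rho_n^{\mathbb C,2}$, an unstable polynomial is consistent with the data, whatever $f$ is. Certifying stability therefore needs at least $n\log_2\beta-\frac14\log_2n-O(1)$ bits of normwise accuracy, where $\log_2\beta\approx0.841$. The asymptotic formula reaches $2^{-53}$ near $n=65$.

- This restriction holds for every algorithm. It does not apply to exact input or to errors that are small relative to each coefficient.

## 5 The Largest Radius of Stability – Real Coefficients

When only real perturbations are allowed, inequality (5) fails.

**Example 2** *For $f=1+2z+2z^2+z^3$ we have $g=1-2x$ and $h=2-x$, so*

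$$g^2+h^2=1+x^2+4(1-x)^2.$$

*By (2), $r^{\mathbb R,2}(f)=1$, although the middle coefficients are smaller than $1+\sqrt2$.*

The reason is that the values of the real perturbations at $\mathbf it$ fill an ellipse ($p=2$) or a rectangle ($p=\infty$) rather than a disc. The curve $f(\mathbf it)$ must still wind around this set. Hence the linear form $g-xh$ must repeatedly reach its maximum modulus over the set, with alternating signs. For perturbations of norm at most 1, this maximum is

$$\sigma(x)=\begin{cases}(u^2+x^2v^2)^{1/2},&p=2,\\ u+xv,&p=\infty.\end{cases}$$

**Lemma 3** *Let $p\in\{2,\infty\}$ and $d=\lceil n/2\rceil$. Let $S=\sum s_kz^k$ be real and monic of degree $2d$, with $S(0)=1$ and $|S(\mathbf it)|\le\sigma(t^2)$ for $t>0$. Then every real Hurwitz polynomial $f$ of degree $n$ satisfies*

$$a_{2k-1}+a_{2k}\ge r^{\mathbb R,p}(f)\,|s_{2k}|,\qquad0\le k\le d.$$

PROOF: See appendix 8.2. □

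For odd degree, all these inequalities can be attained at once. Since $B_{2m+1}(-1)=0$, we may define the monic Hurwitz polynomial

$$C_m=\frac{B_{2m+1}}{1+z}.$$

By (3), $|C_m(\mathbf it)|^2=W_m(x^2)$.

**Theorem 2** *Let $n=2m+1$ and $p\in\{2,\infty\}$, and define $F=\sum F_kz^k$ by*

$$F=\begin{cases}(1+z)\bigl(C_m^e+C_m^o/\sqrt2\bigr),&p=2,\\ (1+z)B_m^2,&p=\infty.\end{cases}$$

*Then $F$ is Hurwitz and $r^{\mathbb R,p}(F)=1$. Every real Hurwitz polynomial $f$ of degree $n$ satisfies*

$$a_{2k-1}+a_{2k}\ge r^{\mathbb R,p}(f)\,(F_{2k-1}+F_{2k}),\qquad0\le k\le m+1.\tag{6}$$

*In particular, $F$ has the least sum of coefficients among those $f$ whose radius is at least 1.*

PROOF: In both cases $F_0=F_n=1$, and $u=v$ in (2).

Let $p=2$. For $\lambda>0$, the polynomial $C_m^e+\lambda C_m^o$ is monic. It has no root on the imaginary axis, since $C_m^e$ is real there, $C_m^o$ is imaginary, and they do not vanish together. It is Hurwitz for $\lambda=1$, hence for all $\lambda>0$. So $F$ is Hurwitz.

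Write $C_m(\mathbf it)=\gamma(x)+\mathbf it\,\chi(x)$. The polynomials $g,h$ belonging to $F$ are

$$g=\gamma-x\chi/\sqrt2,\qquad h=\gamma+\chi/\sqrt2.$$

Expanding gives

$$g^2+h^2=(\gamma^2+x\chi^2)+\left(\gamma+\frac{(1-x)\chi}{\sqrt2}\right)^2\ge W_m(x^2).$$

By (2), the radius is 1. Now take $S=(1+\sqrt2z+z^2)C_m$. Then $|S(\mathbf it)|^2=(1+x^2)W_m(x^2)=\sigma(x)^2$, and

$$S^e=(1+z^2)C_m^e+\sqrt2\,zC_m^o=\bigl((1+z)F\bigr)^e.$$

Thus $s_{2k}=F_{2k-1}+F_{2k}$, and lemma 3 gives (6).

Let $p=\infty$. Then $F$ is Hurwitz, and $g^2+xh^2=(1+x)W_m(x)^2$ by (3). Hence $\max(|g|,|h|)\ge W_m(x)$, and the radius is 1. The polynomial $S=(1+z)F$ has $|S(\mathbf it)|=(1+x)W_m(x)=\sigma(x)$, so lemma 3 again gives (6).

The last assertion follows by summing (6) over $k$. □

The coefficients that carry most of the norm of $F$ vary slowly with $k$. Passing from the sums in (6) to norms therefore loses nothing asymptotically.

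**Theorem 3**

a) *As $n\to\infty$ through odd values,*

$$\rho_n^{\mathbb R,2}\sim(4-2\sqrt2)\,\rho_n^{\mathbb C,2},\qquad\rho_n^{\mathbb R,\infty}\sim\sqrt{2n}\,\beta^{-(n+1)}.$$

b) *If $n=2m+1$ with $m$ odd, then $\rho_n^{\mathbb R,\infty}=1/\|(1+z)B_m^2\|_\infty$.*

c) *For even $n$, $\rho_n^{\mathbb R,2}=\Theta(n^{1/4}\beta^{-n})$ and $\rho_n^{\mathbb R,\infty}=\Theta(n^{1/2}\beta^{-n})$.*

PROOF: See appendix 8.3. □

Remarks:

- In large odd degree, restricting to real perturbations improves the best Euclidean radius by only about 17%.

- Part b) identifies a largest open cube of stable polynomials, relative to the size of its center. For $n=3$ the center is $(1+z)^3$ and $\rho_3^{\mathbb R,\infty}=1/3$.

## 6 Extensions and Generalizations

### 6.1 Other Domains and Norms

Let $\overline{\mathcal D}$ be the closure of $\mathcal D$ in the Riemann sphere $\hat{\mathbb C}$, and let $\Omega=\hat{\mathbb C}\setminus\overline{\mathcal D}$. There is a unique continuous function $U$ on $\hat{\mathbb C}$ such that $U=0$ on $\overline{\mathcal D}$ and $U(z)+\log^+|z|$ is harmonic on $\Omega\setminus\{\infty\}$. It is the Green potential in $\Omega$ of normalized arc length on the unit circle. Put

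$$\kappa(\mathcal D)=\max U.$$

**Theorem 4** *Let $\mathcal D\subsetneq\mathbb C$ be non-empty, open and convex, and let $1\le p\le\infty$. Then*

$$\lim_{n\to\infty}\frac1n\log\rho_n^{\mathbb C,p}(\mathcal D)=-\kappa(\mathcal D).$$

*If $\mathcal D$ is symmetric about the real axis, the same holds for $\rho_n^{\mathbb R,p}(\mathcal D)$. Moreover, $\kappa(\mathcal D)=0$ if and only if $\mathcal D$ contains the open unit disc.*

PROOF: See appendix 8.4, where $U$ is also constructed. □

**Example 3** *The left half-plane has $\kappa=\log\beta$, by theorem 1. For the sector $|\arg(-z)|<\theta$, with $0<\theta\le\pi/2$, the map $z\mapsto z^{\pi/(2\pi-2\theta)}$ takes $\Omega$ to the right half-plane and gives $\kappa=(2-2\theta/\pi)\log\beta$. For the half-plane $\Re z<-s$, with $s\ge1$, we have $U=\log|z+2s|-\log^+|z|$ on $\Omega$, so $\kappa=\log(1+2s)$.*

### 6.2 Weighted $l^2$-norms

The algorithms of [5] also accept norms $\|f\|_w^2=\sum w_k|a_k|^2$ with $w_k>0$. One may ask whether weights remove the decay. Let $\rho_n(w)$ be the largest relative radius in this norm, for Hurwitz stability and complex coefficients.

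Formula (1) holds with $K(t)=\sum t^{2k}/w_k$ in place of $W_n(t^2)$. Let $B_w$ be the real Hurwitz polynomial with $|B_w(\mathbf it)|^2=K(t)$. The proof of theorem 1 gives

$$\rho_n(w)=1/\|B_w\|_w.\tag{7}$$

For example, the weights $w_k=1/\binom nk$ give $B_w=(1+z)^n$ and $\rho_n(w)=2^{-n/2}$. We can also optimize over all weights of a given spread.

**Theorem 5** *Let $R=R(n)$ satisfy $R/n\to\infty$ and $R=o(n^2/\log n)$. The supremum of $\rho_n(w)$ over all weights with $\max w_k/\min w_k\le e^R$ is*

$$\exp\left(-(1+o(1))\frac{\pi^2n^2}{32R}\right).$$

PROOF: See appendix 8.5. □

The supremum increases with $R$. A relative radius of at least $n^{-O(1)}$ therefore requires $\log(\max w_k/\min w_k)$ to be at least of order $n^2/\log n$.

### 6.3 Fixing the Leading Coefficient

Suppose that $f$ is monic and its leading coefficient may not be perturbed, as in the main part of [5]. Then (1) holds with $W_{n-1}$ in place of $W_n$. If $r$ is the resulting radius, lemma 1 with $T=rB_{n-1}$ gives $\|f\|\ge r\|B_{n-1}\|$. Conversely, $(z+M)B_{n-1}$ has radius $M$ for $M>0$, and its norm is asymptotic to $M\|B_{n-1}\|$ as $M\to\infty$. The supremum for the complex monic Hurwitz problem is thus exactly $1/\|B_{n-1}\|$.

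## 7 Conclusions and Future Directions

In the unweighted norms, no choice of nominal polynomial avoids an exponentially small relative radius unless the stability domain contains the unit disc. In the Hurwitz case, the complex Euclidean problem is solved exactly, and two real problems are solved with sharp constants in odd degree.

Two questions remain open. For even degree, the functions $u$ and $v$ in (2) differ, and we have not found the constants in theorem 3c). For general domains, we have determined the exponential rate but not the factor in front of it.

## References

[1] Böttcher, A. On Hurwitz stable polynomials with integer coefficients. arXiv:1308.0097 (2013).

[2] Boyd, D. W. Two sharp inequalities for the norm of a factor of a polynomial. *Mathematika 39* (1992), 341–349.

[3] de Bruijn, N. G. Inequalities concerning polynomials in the complex domain. *Indag. Math. 9* (1947), 591–598.

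[4] Desages, A. C., Castro, L., and Cendra, H. Distance of a complex coefficient stable polynomial from the boundary of the stability set. *Multidimensional Systems and Signal Processing 2* (1991), 189–210.

[5] Hitz, M. A., and Kaltofen, E. Efficient algorithms for computing the nearest polynomial with constrained roots. In *Proc. ISSAC'98* (1998), pp. 236–243.

[6] Kharitonov, V. L. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differential Equations 14* (1979), 1483–1485.

[7] Kogan, J. How near is a stable polynomial to an unstable polynomial? *IEEE Trans. Circuits Syst. I 39*, 8 (1992), 676–680.

[8] Qiu, L., and Davison, E. J. A simple procedure for the exact stability robustness computation of polynomials with affine coefficient perturbations. *Systems and Control Letters 13* (1989), 413–420.

[9] Raffalli, C. Distance to the discriminant. arXiv:1404.7253 (2014).

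[10] Rahman, Q. I., and Schmeisser, G. *Analytic Theory of Polynomials*. Oxford University Press, 2002.

[11] Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] Saff, E. B., and Totik, V. *Logarithmic Potentials with External Fields*. Springer, 1997.

[13] Stanley, R. P. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann. New York Acad. Sci. 576* (1989), 500–535.

[14] Tsypkin, Y. Z., and Polyak, B. T. Frequency domain criteria for $l^p$-robust stability of continuous linear systems. *IEEE Trans. Auto. Control 36* (1991), 1464–1469.

## 8 Appendix

### 8.1 Proof of Lemma 2

Put $N=n+1$, $\eta=\pi/(2N)$ and $c=\lfloor N/2\rfloor$. Split $\log\cot y$ as $-\log y+\log(y\cot y)$. The second term is smooth on $[0,\pi/4]$ and vanishes at 0. In (4), apply Stirling's formula to the first term and the trapezoidal rule to the second:

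$$\log b_c=\frac1\eta\int_0^{c\eta}\log\cot y\,dy-\frac12\log(2\pi c)+\frac12\log\bigl(c\eta\cot(c\eta)\bigr)+o(1).$$

Since $c\eta=\pi/4+O(\eta)$, the integral is $G+O(\eta^2)$. Hence $b_c\sim\beta^N/(2\sqrt N)$.

Next, $\log\cot(\pi/4+y)$ is at most $-2y$ for $0\le y<\pi/4$, and equals $-2y+O(y^3)$ near 0. By (4),

$$b_{c+j}\le b_c\,e^{-\eta j^2}\qquad(j\ge0),$$

and for each fixed $M$ the ratio of the two sides tends to 1 uniformly for $j\le M\sqrt N$. By symmetry of the coefficients,

$$\|B_n\|^2\sim b_c^2\int_{-\infty}^\infty e^{-2\eta y^2}dy=b_c^2\sqrt N.$$

This is the first assertion. For the second, $b_k/b_{k-1}\to1$ uniformly for $|k-c|\le M\sqrt N$. The remaining coefficients contribute an arbitrarily small fraction of $\|B_n\|^2$ when $M$ is large. □

### 8.2 Proof of Lemma 3

Let $r=r^{\mathbb R,p}(f)$, and consider

$$P(x)=g(x)-xh(x)=\sum_{k=0}^d(a_{2k-1}+a_{2k})(-x)^k,\qquad T(x)=\Re S(\mathbf it)=\sum_{k=0}^ds_{2k}(-x)^k.$$

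We first find points at which $P$ alternates in sign and dominates $rT$. Since $f$ is Hurwitz, the argument of $f(\mathbf it)$ increases continuously and strictly from 0 to $n\pi/2$ as $t$ runs through $[0,\infty)$. For $1\le j\le d-1$ we have $j\pi<n\pi/2$. So the argument runs from $(j-\frac12)\pi$ to $j\pi$ while $x$ runs through a compact interval $I_j\subset(0,\infty)$. These intervals are disjoint and in increasing order.

On $I_j$ we have $(-1)^jg\ge0$ and $(-1)^jh\le0$. Therefore

$$(-1)^jP=\frac{|g|}u\cdot u+\frac{|h|}v\cdot xv.\tag{8}$$

At the left endpoint $g=0$ and $h\ne0$, and at the right endpoint $h=0$ and $g\ne0$. By the intermediate value theorem, there is an $x_j\in I_j$ at which

$$\frac{|h|}v=\frac{xv}u\cdot\frac{|g|}u\quad\text{if }p=2,\qquad\frac{|h|}v=\frac{|g|}u\quad\text{if }p=\infty.$$

At this point, Hölder's inequality for (8) is an equality. By (2),

$$(-1)^jP(x_j)=\left\|\left(\frac gu,\frac hv\right)(x_j)\right\|_p\sigma(x_j)\ge r\sigma(x_j)\ge r|T(x_j)|.$$

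With $x_0=0$ we also have $P(x_0)=a_0\ge r=r|T(x_0)|$.

The rest is the classical interpolation argument for extremal properties of Chebyshev polynomials. Let $Q=P\pm rT$, with either sign. Then $(-1)^jQ(x_j)\ge0$ for $0\le j<d$. The coefficient $q$ of $(-x)^d$ in $Q$ is at least $a_n-r\ge0$. Lagrange interpolation gives

$$Q(-y)=q\prod_{l=0}^{d-1}(y+x_l)+\sum_{j=0}^{d-1}(-1)^jQ(x_j)\prod_{l\ne j}\frac{y+x_l}{|x_l-x_j|}.$$

Every term on the right has non-negative coefficients in $y$. Hence $a_{2k-1}+a_{2k}\pm rs_{2k}\ge0$ for all $k$. □

### 8.3 Proof of Theorem 3

The pairs of coefficients in lemma 3 are disjoint. So, for any $S$ admissible for the respective norm,

$$\rho_n^{\mathbb R,2}\le\frac{\sqrt2}{\|S^e\|},\qquad\rho_n^{\mathbb R,\infty}\le\frac2{\|S^e\|_\infty}.\tag{9}$$

*The Euclidean norm.* Write $C=C_m$ and $B=B_{2m+1}$. On the right half of the unit circle $|1+z|\ge1$, so $|C|\le|B|$. On the left half $|C(z)|\le|C(-z)|$, because $C$ is real and Hurwitz. There

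$$|C(z)|^2\le|C(z)C(-z)|=|W_m(z^4)|\le m+1.$$

Parseval's identity and lemma 2 now give

$$\|(1-z)C\|^2\le\|(1-z)B\|^2+4(m+1)=o(\|B\|^2).$$

Write $X\approx Y$ for $\|X-Y\|=o(\|B\|)$. We have shown that $zC\approx C$, and hence $B\approx2C$. Taking odd and even parts gives $zC^e\approx C^o$ and $zC^o\approx C^e$. It follows that

$$\|C^e\|\sim\|C\|/\sqrt2,\qquad(1+z)C^e\approx C\approx(1+z)C^o.$$

For $n=2m+1$, the polynomials $F$ and $S$ in the proof of theorem 2 thus satisfy $F\approx(1+1/\sqrt2)C$ and $S^e\approx(2+\sqrt2)C^e$. Consequently,

$$\|F\|\sim\frac{2+\sqrt2}4\|B\|\sim\frac{\|S^e\|}{\sqrt2}.$$

The lower bound $\rho_n^{\mathbb R,2}\ge1/\|F\|$ therefore matches (9). Since $4/(2+\sqrt2)=4-2\sqrt2$, this proves the first half of a).

For $n=2m$, the polynomial $S=C$ is admissible, because $|C(\mathbf it)|=u\le\sigma$. So $\rho_n^{\mathbb R,2}=O(1/\|B_{n+1}\|)$. On the other hand, $B_n$ has real radius at least 1, so $\rho_n^{\mathbb R,2}\ge1/\|B_n\|$. This proves the first half of c).

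*The infinity norm.* Let $e_k$ be the coefficients of $B_m^2$. By the symmetry of $B_m$, $e_{m\pm j}$ is the inner product of the coefficient vectors of $B_m$ and $z^jB_m$. It is at most $\|B_m\|^2$, and by lemma 2 it is asymptotic to $\|B_m\|^2$ for each fixed $j$.

For $n=2m+1$, take $F=(1+z)B_m^2$ and $S=(1+z)F$. Then

$$\|F\|_\infty\sim\frac{\|S^e\|_\infty}2\sim2\|B_m\|^2\sim\frac{\beta^{n+1}}{\sqrt{2n}}.$$

Together with (9) and $\rho_n^{\mathbb R,\infty}\ge1/\|F\|_\infty$, this completes a).

A product of polynomials with non-negative, symmetric and unimodal coefficients again has these properties [13]. Thus $\|F\|_\infty=F_m=F_{m+1}$. If $m$ is odd, then $s_{m+1}=2\|F\|_\infty$ is a coefficient of $S^e$, and the two bounds coincide. This proves b).

For $n=2m$, the polynomial $S=B_m^2$ is admissible, and (9) gives $\rho_n^{\mathbb R,\infty}=O(\|B_m\|^{-2})$. For the lower bound take $f=B_m^2$, so that $g^2+xh^2=W_m^2$. Since $W_m^2\ge xW_{m-1}^2$, either $|g|\ge W_m/\sqrt2$ or $|h|\ge W_{m-1}/\sqrt2$. The radius is thus at least $1/\sqrt2$, while $\|f\|_\infty=\|B_m\|^2$. This completes c). □

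### 8.4 Proof of Theorem 4

The lower bound uses the standard technique of sweeping a measure onto a set and discretizing it (see [12]). Besides the maximum principle and the theorems of Harnack and Riesz, we need two facts from [11]:

- The Dirichlet problem with continuous data is solvable on a simply connected domain of $\hat{\mathbb C}$ whose complement has more than one point.
- A connected set $E$ with more than one point is non-thin at each point $\zeta$ of its closure. That is, $V(\zeta)=\limsup V(z)$ as $z\to\zeta$ in $E\setminus\{\zeta\}$, for every $V$ subharmonic near $\zeta$.

*Construction of $U$.* By convexity, $\Omega$ is non-empty and has one or two components, each simply connected. Fix $z_0\in\mathcal D$. The function $\log^+|z|-\log|z-z_0|$ is continuous on $\overline\Omega$ and subharmonic on $\Omega$. Subtract it from the harmonic function with the same boundary values, and extend the result by 0. This gives $U$, and the maximum principle shows that $U$ is unique and non-negative.

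On $\Omega$, the function $U$ fails to be harmonic exactly at the points of the unit circle. So $\kappa(\mathcal D)=0$ if and only if that circle lies in $\overline{\mathcal D}$. By convexity, this means that $\mathcal D$ contains the open unit disc.

The function $V=U+\log^+|z|$ is subharmonic on $\mathbb C$. Indeed, it is harmonic on $\Omega\setminus\{\infty\}$, and at the other points it inherits the submean inequality from its minorant $\log^+|z|$.

*A change of norm.* Put $|f|_*(z)=|f(z)|/\max(1,|z|)^n$, with value $|a_n|$ at $\infty$, and let

$$M(f)=\max_{\hat{\mathbb C}}|f|_*=\max_{|z|=1}|f|,\qquad\mu(f)=\min_{\hat{\mathbb C}\setminus\mathcal D}|f|_*.$$

The norms $M(f)$ and $\|f\|_p$ differ by a factor of at most $n+1$. If $f$ is stable and $M(\delta)<\mu(f)$, then $f+\delta$ is stable. So the radius, real or complex, is at least $\mu(f)/(n+1)$.

*Upper bound.* Suppose that for infinitely many $n$ there is a stable $f_n$ of degree $n$ with $M(f_n)=1$ and radius at least $e^{-\lambda n}$. We must show that $\lambda\ge\kappa(\mathcal D)$.

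Fix a finite, non-real $z\in\Omega$. Both $\{1,z\}$ and $\{1,1/z\}$ are bases of $\mathbb C$ over $\mathbb R$. We can therefore create a root at $z$ by a real change of the two lowest coefficients if $|z|\le1$, or of the two highest if $|z|>1$. The cost is at most $c(z)|f_n|_*(z)$, where $c(z)$ does not depend on $n$.

The functions $H_n=\frac1n\log|f_n|_*-U$ are harmonic on $\Omega$ and satisfy $H_n\le-U\le0$. By the previous paragraph, $\liminf H_n\ge-\lambda-U$ at all finite non-real points. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function $H$. By continuity,

$$-\lambda-U\le H\le-U\quad\text{on }\Omega.$$

As $U$ vanishes on $\partial\Omega$, the minimum principle gives $H\ge-\lambda$. Hence $U\le\lambda$ on $\Omega$, as required.

*Lower bound.* Exhaust $\mathcal D$ by increasing bounded open convex sets $\mathcal D_j$ with $\overline{\mathcal D_j}\subset\mathcal D$. Let $U_j$ and $V_j$ be the associated functions. By the maximum principle, the $U_j$ decrease.

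The limit of the $V_j$ is subharmonic and equals $\log^+|z|$ on $\mathcal D$. By non-thinness, it also does so at the finite boundary points. If $\mathcal D$ is unbounded, the same argument applies at $\infty$ to the $U_j$, which are subharmonic on $\{|z|>1\}\cup\{\infty\}$. So $U_j\to0$ on $\overline{\mathcal D}$, uniformly by Dini's theorem. Since $U_j-U$ is harmonic on $\Omega$, it follows that $\kappa(\mathcal D_j)\to\kappa(\mathcal D)$.

Fix $j$ and put $c=U_j(\infty)$. The function $V_j$ is harmonic outside $\overline{\mathcal D_j}$ and equals $\log|z|+c+o(1)$ at infinity. By the Riesz decomposition,

$$V_j(z)=c+\int\log|z-\zeta|\,d\nu(\zeta)$$

for a probability measure $\nu$ on $\overline{\mathcal D_j}$. Choose monic polynomials $f_n$ of degree $n$, with roots in $\overline{\mathcal D_j}$, whose normalized root counting measures converge weakly to $\nu$.

The kernel $\log|z-\zeta|-\log^+|z|$ is continuous on the compact set $(\hat{\mathbb C}\setminus\mathcal D)\times\overline{\mathcal D_j}$. Hence $\frac1n\log|f_n|_*\to U_j-c\ge-c$ uniformly on $\hat{\mathbb C}\setminus\mathcal D$. For $z$ on the unit circle the kernel is jointly upper semicontinuous, which gives

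$$\limsup_{n\to\infty}\frac1n\log M(f_n)\le\kappa(\mathcal D_j)-c.$$

Thus $\mu(f_n)/M(f_n)\ge e^{-n\kappa(\mathcal D_j)-o(n)}$. Letting $j\to\infty$ finishes the complex case.

If $\mathcal D$ is symmetric, let $\bar f_n$ have the conjugate coefficients. Then $f_n\bar f_n$ is real and stable of degree $2n$, and its ratio $\mu/M$ is at least the square of that of $f_n$. For odd degree, multiply further by $z-z_1$ with $z_1\in\mathcal D\cap\mathbb R$, which costs only a constant factor. □

### 8.5 Proof of Theorem 5

Put $\psi(y)=\frac12\log K(e^y)$, and define

$$L\psi(y)=\int_{-\infty}^\infty\frac{\psi(y+\tau)-\psi(y)}{\pi\cosh\tau}\,d\tau,\qquad\Delta=\sup_yL\psi(y).$$

The kernel $1/(\pi\cosh\tau)$ is an even probability density with second moment $\pi^2/4$. Poisson's formula for $\log|B_w|$ in the right half-plane, evaluated at $s=e^y$, reads

$$L\psi(y)=\log\frac{B_w(s)}{K(s)^{1/2}}.\tag{10}$$

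By the Cauchy–Schwarz inequality, $\|B_w\|_w\ge e^\Delta$.

We compare $\psi$ with the convex function

$$\phi_\ell(y)=ny_++\frac n{4\ell}\bigl((\ell-|y|)_+\bigr)^2,\qquad y_+=\max(y,0).$$

It is continuously differentiable, with second derivative $n/(2\ell)$ for $|y|<\ell$ and 0 for $|y|>\ell$. Therefore

$$L\phi_\ell(y)\le\frac{\pi^2n}{16\ell},\tag{11}$$

and the ratio of the two sides tends to 1 when $\ell-|y|\to\infty$.

*Upper bound for $\rho_n(w)$.* Scale the weights so that $1\le1/w_k\le e^R$. With $R'=\frac12(R+\log(n+1))$, we have

$$ny_+\le\psi(y)\le ny_++R'.$$

Fix $\epsilon>0$ and let $\ell=4(1+\epsilon)R'/n$, which tends to infinity. The function $\psi-\phi_\ell$ is non-negative for $|y|\ge\ell$ and at most $-\epsilon R'$ at 0. It therefore attains its minimum at a point $y_0\in(-\ell,\ell)$ with $n(\ell-|y_0|)^2/(4\ell)\ge\epsilon R'$. This means

$$\ell-|y_0|\ge\ell\sqrt{\epsilon/(1+\epsilon)}\to\infty.$$

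At a minimum, $L(\psi-\phi_\ell)\ge0$. Hence

$$\Delta\ge L\phi_\ell(y_0)=(1-o(1))\frac{\pi^2n^2}{32(1+\epsilon)R},$$

uniformly in the weights. Now use (7) and let $\epsilon\to0$.

*Lower bound.* Take $1/w_k=\exp(4Rk(n-k)/n^2)$ and $\ell=2R/n$. Up to an error $O(\log n)$, $\psi(y)$ is the maximum of $k(y+\ell)-\ell k^2/n$ over the integers $0\le k\le n$. The maximum over real $k\in[0,n]$ is $\phi_\ell(y)$, and the two maxima differ by at most $\ell/n=o(1)$. By (11),

$$\Delta\le\frac{\pi^2n^2}{32R}+O(\log n).$$

The sequence $1/w_k$ is log-concave. So for each $k$ there is an $s>0$ at which $s^{2k}/w_k$ is the largest term of $K(s)$. The coefficients $b_{w,k}$ of $B_w$ are positive, and (10) gives

$$b_{w,k}s^k\le B_w(s)\le e^\Delta\left(\frac{n+1}{w_k}\right)^{1/2}s^k.$$

Thus $\|B_w\|_w\le(n+1)e^\Delta$. Since $\log n=o(n^2/R)$, the theorem follows from (7). □
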